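# Phase transitions in high-dimensional Gaussian mixture clustering: a proof by adding one point at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesieur, De Bacco, Banks, Krzakala, Moore and Zdeborová predicted the Bayes-optimal accuracy and the information-theoretic threshold for clustering $\alpha n$ points drawn from a mixture of $r$ Gaussians in dimension $n$. Their main conclusion is that this threshold lies strictly below the algorithmic one when $r>4+2\sqrt\alpha$. We give a short proof of these predictions. The data points are exchanged one at a time for Gaussian side information, whose strength is a single real number chosen by maximization. One relative-entropy identity then yields both bounds on the free energy, together with the posterior law of the labels. We also prove that there is no gap when $r\le4+2\sqrt\alpha$.

---

When the number of samples is proportional to the dimension, the clusters of a Gaussian mixture with bounded separation can be recovered only in part. Three questions arise. (i) What fraction of the points can the best estimator label correctly? (ii) At what separation does this fraction start to exceed that of a random guess? (iii) Do principal component analysis (PCA) and approximate message passing (AMP) start to work at the same separation?

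These questions were answered in [1] by the non-rigorous cavity method. The free energy formula behind the answers has since been proved, as a case of general theorems on low-rank matrix estimation. Here we prove the answers directly. Beyond elementary convexity and information theory, the high-dimensional argument uses only the I-MMSE formula and the Efron–Stein inequality, both stated below.

## I. Model and setting

Fix $r\ge2$ and $\rho>0$, put $d=r-1$, and let $n,m\to\infty$ with $m/n\to\alpha\in(0,\infty)$. The data matrix $X$ has columns

$$x_j=\sqrt{\rho/n}\,V_{t_j}+U_j,\qquad 1\le j\le m. \tag{1}$$

The centers $V_1,\dots,V_r$ and the noises $U_j$ are standard Gaussian vectors in $\mathbb R^n$. The labels $t_j$ are uniform on $\{1,\dots,r\}$. All these variables are independent. We write $\bar V$ for the average of the centers and $|\cdot|$ for the Euclidean or Frobenius norm.

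Clusters are identifiable only up to a permutation $\pi$. We therefore measure performance by

$$\begin{aligned}
\mathrm{Acc}_n&=\sup_{\hat t}\ \mathbb E\max_\pi\frac1m\#\{j:\pi(\hat t_j)=t_j\},\\
\mathrm{MSE}_n&=\inf_{\tilde V}\ \mathbb E\min_\pi\frac1{nd}\sum_{a=1}^r\big|\tilde V_a-(V_{\pi(a)}-\bar V)\big|^2,
\end{aligned}\tag{2}$$

where $\hat t$ and $\tilde V$ range over all functions of $X$. Ignoring the data gives the limiting values $1/r$ and $1$.

**A single point.** Let $t$ be a uniform label, and let $p=p(s)\in\mathbb R^r$ be its posterior law given $\sqrt s\,e_t+Z$, with $Z$ standard Gaussian. Define

$$M(s)=\frac{r\,\mathbb E|p|^2-1}{d},\qquad \psi(s)=\frac d{2r}\int_0^sM,\qquad A(s)=\mathbb E\max_ap_a. \tag{3}$$

Thus $A(s)=\mathbb P(\sqrt s+Z_1>\max_{a\ge2}Z_a)$, and $M(s)=\mathcal M_r(rs)$ in the notation of [1]. Raising $s$ amounts to making a further independent observation, which moves the posterior almost surely. Hence $M$ increases strictly from $M(0)=0$, and $\psi$ is strictly convex. Also $M\le1$.

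**The I-MMSE formula** [2]. Write $D$ for relative entropy and $\gamma$ for the standard Gaussian law on any Euclidean space. Let $\theta$ be a square-integrable random vector and $\mathcal F$ a $\sigma$-field. Let $y_\lambda=\sqrt\lambda\,\theta+Z$, with $Z\sim\gamma$ independent of $(\theta,\mathcal F)$. Then

$$\mathbb E\,D(P_{y_\lambda|\mathcal F}\|\gamma)=\frac\lambda2\mathbb E|\theta|^2-I(\theta;y_\lambda|\mathcal F)=\frac12\int_0^\lambda\mathbb E\big|\mathbb E[\theta|\mathcal F,y_\nu]\big|^2\,d\nu, \tag{4}$$

and the integrand is continuous and nondecreasing.

Regard $\sigma_a=e_a-\mathbf 1/r$ as a vector of $\mathbf 1^\perp\cong\mathbb R^d$. Observing $\sqrt s\,e_t+Z$ is equivalent to observing $\sqrt s\,\sigma_t+Z$, so (4) gives

$$\psi(s)=D(P_{\sqrt s\sigma_t+Z}\|\gamma)=\frac{d}{2r}\,s-I(t;\sqrt s\,\sigma_t+Z). \tag{5}$$

## II. Relation to previous works

Miolane [3] first proved the limit of the free energy, and hence located the threshold. He combined Guerra's interpolation with the Aizenman–Sims–Starr scheme [4]. Adaptive interpolation [5] gave a simpler proof in rank one [6], which Reeves [7] extended to finite rank. Another route identifies the limit as the solution of a Hamilton–Jacobi equation [8], [9]. The short proof of El Alaoui and Krzakala [10] concerns the symmetric rank-one model.

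The finite-rank theorems cover much more general priors than ours. Their proofs perturb the model and show that an overlap matrix of posterior samples concentrates. They then need two separate schemes, or differential equations for matrix-valued interpolation paths, or a uniqueness theory for a partial differential equation on a cone of matrices. The outcome is an optimization over matrices, from which the scalar formula of [1] and the accuracy (2) must still be extracted. Lelarge and Miolane [11] obtained the accuracy for two clusters, building on [3]. Moment methods give the order of the threshold for large $r$ [12].

Our proof of the free energy formula consists of Lemmas 1 and 2 and Proposition 3. It involves no replicas, Gaussian integration by parts or differential equations, and it gives the scalar formula directly. Three of its ingredients have precedents:

- Reeves and Pfister [13] add observations one at a time in linear regression, and measure the non-Gaussianity of the next one by relative entropy.
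- Reeves [7] uses I-MMSE relations to bound overlap fluctuations by the variance of the free energy.
- The quantity that we maximize is a Hopf–Lax expression. The use of convexity at a contact point comes from the Hamilton–Jacobi approach of Chen, Mourrat and Xia [9].

The expansion that produces $4+2\sqrt\alpha$ is due to [1]. For the converse we need a global bound on $M$. Up to scaling, the cases $r=3,4$ of this bound appear in [14], [15], where $r=4$ relies on numerical integration. The appendix proves it by hand for every $r$.

## III. Summary of main results

For $0\le q<1$ define

$$\phi(q)=\alpha\psi(\rho q)+\frac d2\big[q+\log(1-q)\big],\qquad\text{so that}\qquad \frac2d\phi'(q)=\frac{\alpha\rho}rM(\rho q)-\frac q{1-q}. \tag{6}$$

The critical points of $\phi$ are the fixed points of the state evolution of AMP [1],

$$q\mapsto T(q)=\frac{\alpha\rho M(\rho q)}{r+\alpha\rho M(\rho q)}. \tag{7}$$

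The order parameters of [1] are $b_v=q$ and $b_s=M(\rho q)$. At fixed points, $-\phi$ is the Bethe free energy up to an additive constant. Set

$$\rho_{\rm IT}=\inf\{\rho:\max\phi>0\},\qquad \rho_c=r/\sqrt\alpha,\qquad r_c=4+2\sqrt\alpha .$$

**Theorem.** *Let $r\ge2$ and $\alpha>0$.*

1. *For every $\rho$,*
$$\frac1nI(t_1,\dots,t_m;X)\to\frac d2\Big[\frac{\alpha\rho}r-\log\Big(1+\frac{\alpha\rho}r\Big)\Big]-\max\phi .$$
2. *For all but countably many $\rho$, the function $\phi$ has a unique maximizer $q^*$. Whenever it does, $\mathrm{Acc}_n\to A(\rho q^*)$ and $\mathrm{MSE}_n\to1-q^*$.*
3. *If $\rho<\rho_{\rm IT}$, then $\mathrm{Acc}_n\to1/r$ and $\mathrm{MSE}_n\to1$. If $\rho>\rho_{\rm IT}$, then $\liminf\mathrm{Acc}_n>1/r$ and $\limsup\mathrm{MSE}_n<1$.*
4. *Started from a small enough $q>0$, the iteration (7) tends to $0$ if $\rho<\rho_c$, and to a positive limit if $\rho>\rho_c$.*
5. *If $r>r_c$, then $\rho_{\rm IT}<\rho_c$ and $q^*$ jumps at $\rho_{\rm IT}$. If $r\le r_c$, then $\rho_{\rm IT}=\rho_c$ and $q^*\to0$ as $\rho\downarrow\rho_c$.*
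6. *For fixed $\alpha$ and $r\to\infty$, $\rho_{\rm IT}=(1+o(1))\,2\sqrt{r\log r/\alpha}$.*

In the terminology of [1], the problem is **IMPOSSIBLE** for $\rho<\rho_{\rm IT}$, **HARD** for $\rho_{\rm IT}<\rho<\rho_c$, and **EASY** for $\rho>\rho_c$. The hard phase thus exists exactly when $r>r_c$.

We do not prove two further statements of [1] about algorithms. One is the conjecture that every polynomial-time algorithm fails in the hard phase. The other is the numerical observation that the limit in part 4 equals $q^*$ throughout the easy phase.

## IV. Adding a point

Write $V_a-\bar V=W\sigma_a$, where $W$ is a standard Gaussian $n\times d$ matrix independent of $\bar V$. We first study the centered points and a side observation of $W$:

$$x_j^\circ=\sqrt{\rho/n}\,W\sigma_{t_j}+U_j,\qquad Y_h=\sqrt h\,W+Z .$$

Each observation has its own independent standard Gaussian noise. For $k\le m$, let $\mathcal F_{k,h}$ be generated by $(x_1^\circ,\dots,x_k^\circ,Y_h)$. The *free energy* $F_k(h)$ is the relative entropy of the law of these data with respect to $\gamma$. Put

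$$\hat W=\mathbb E[W|\mathcal F_{k,h}],\qquad q_k(h)=\frac{\mathbb E|\hat W|^2}{nd}\in[0,1].$$

The function $q_k$ is nondecreasing, and

$$F_k(h)=F_k(0)+\frac{nd}2\int_0^hq_k,\qquad \mathbb E\,\hat W^\top\hat W=n\,q_k(h)\,I_d. \tag{8}$$

The first identity follows from the chain rule and (4). For the second, permuting the clusters preserves the model, so the symmetric matrix $\mathbb E\hat W^\top\hat W$ commutes with the action of permutations on $\mathbf 1^\perp$. This action is irreducible, so the matrix is scalar. For $h<0$ we set $q_k(h)=0$ and $F_k(h)=F_k(0)$. The chain rule and (4) also give

$$0\le F_{k+1}(h)-F_k(h)\le\rho/2. \tag{9}$$

Now consider one more observation $y=WB+Z$, where $B$ is a deterministic $d\times\ell$ matrix. With $\mathcal F=\mathcal F_{k,h}$, define the random variables

$$K(B)=D(P_{y|\mathcal F}\|\gamma),\qquad R(B)=D\big(P_{y|\mathcal F}\,\|\,\mathcal N(\hat WB,I)\big)\ge0 .$$

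**Lemma 1.** *If $|B|^2\le\delta$, then*

$$K(B)=\tfrac12|\hat WB|^2+R(B),\qquad \mathbb ER(B)\le\tfrac n2|B|^2\,\big[q_k(h+\delta)-q_k(h)\big]. \tag{10}$$

*Moreover $\operatorname{Var}K(B)=O(n)$, uniformly for $k\le m$ and bounded $h,\delta,\ell$.*

*Proof.* The identity holds because $P_{y|\mathcal F}$ has mean $\hat WB$.

For $\nu\le1$, we can simulate $\sqrt\nu\,WB+Z$ from a fresh side observation $Y'_\delta$: multiply it by $\sqrt{\nu/\delta}\,B$ and add independent Gaussian noise. The pair $(Y_h,Y'_\delta)$ is statistically equivalent to $Y_{h+\delta}$. So, by (8), the integrand of (4) for $\theta=WB$ is at most $n|B|^2q_k(h+\delta)$. Subtracting $\frac12\mathbb E|\hat WB|^2=\frac n2|B|^2q_k(h)$ from the resulting bound on $\mathbb EK(B)$ gives (10).

For the variance, write $K(B)=\mathbb E[L'-L|\mathcal F]$. Here $L'$ and $L$ are the log-densities of the data with respect to $\gamma$, with and without $y$. We show that $\operatorname{Var}L=O(n)$; the proof for $L'$ is identical.

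Arrange the data in one matrix $\xi=\theta+Z$. Then $L=\log\int e^{\theta'\cdot\xi-|\theta'|^2/2}\,dP_\theta(\theta')$ is convex in $\xi$, with gradient $\hat\theta=\mathbb E[\theta|\xi]$. The Efron–Stein inequality [16, Theorem 3.1] and convexity give

$$\operatorname{Var}L\le\sum_i\mathbb E(L-L^{(i)})_+^2\le\sum_i\mathbb E\big(\hat\theta\cdot(\xi-\xi^{(i)})\big)^2 .$$

The superscript means that the $i$th independent input has been resampled. The inputs are the rows of $W$, the labels and the noise entries.

The entries of $\theta$, and hence those of $\hat\theta$, have $L^4$ norm $O(n^{-1/2})$ in the first $k$ columns and $O(1)$ in the boundedly many others. Resampling a row of $W$ changes one row of $\xi$, and resampling a label changes one of its first $k$ columns. By the triangle and Cauchy–Schwarz inequalities, each of these $n+k$ inputs contributes $O(1)$. A noise entry contributes $O(1/n)$ in the first $k$ columns and $O(1)$ elsewhere. The total is $O(n)$. ∎

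We apply (10) at two scales. At $|B|^2=n^{-1/4}$ it shows that $\hat W^\top\hat W$ concentrates. At $|B|^2=O(1/n)$ it shows that a new point is nearly Gaussian given its label.

**Lemma 2.** *Fix $\ell\ge1$. Let $k\le m-\ell$ and $h\ge0$ depend on $n$, with $h$ bounded, and suppose that*

$$q_k(h)\to q\qquad\text{and}\qquad q_k(h+n^{-1/4})\to q. \tag{11}$$

*Call the points $k+1,\dots,k+\ell$ new, and let $\mathcal G=\mathcal F_{k+\ell,h}$. Then:*

*(a) $\hat W^\top\hat W/n\to qI_d$ in $L^1$.*

*(b) The posterior law of the new labels given $\mathcal G$ converges in distribution to the product of $\ell$ independent copies of $p(\rho q)$.*

*(c) $F_{k+1}(h)-F_k(h)\to\psi(\rho q)$.*

*(d) For each new point $j$, $\ \mathbb E\big|\mathbb E[(W-\hat W)\sigma_{t_j}|\mathcal G]\big|^2=o(n)$.*

*Proof.* Put $\delta=n^{-1/4}$.

(a) Take $B=\sqrt\delta\,u$ for a unit vector $u$. By Lemma 1, $K(B)$ has standard deviation $O(\sqrt n)=o(n\delta)$, and $R(B)\ge0$ has mean $o(n\delta)$. So $|\hat Wu|^2/n=2(K-R)/(n\delta)$ differs from its mean $q_k(h)$ by $o(1)$ in $L^1$. Polarization gives (a).

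(b) Given their labels, the new points form an observation $WB+Z$ with $|B|^2\le\rho\ell/n$. By (10), $\mathbb ER(B)\to0$. By Pinsker's inequality, replacing $W$ by $\hat W$ in the new points changes the joint law of the data and the new labels by some $\eta=o(1)$ in total variation. By the triangle inequality, it changes the posterior by at most $2\eta$ on average.

After this replacement, and given $\mathcal F$, the new points are independent samples from a mixture with known centers $\sqrt{\rho/n}\,\hat W\sigma_a$. The posterior is then a product of independent factors, whose law depends continuously on the Gram matrix of these centers. By (a), that matrix converges to the Gram matrix of the vectors $\sqrt{\rho q}\,\sigma_a$.

(c) The chain rule gives

$$F_{k+1}(h)-F_k(h)=\frac1r\sum_a\mathbb EK\big(\sqrt{\rho/n}\,\sigma_a\big)-I(t_{k+1};x_{k+1}^\circ|\mathcal F).$$

The first term tends to $\frac d{2r}\rho q$ by (8) and (10). The mutual information is $\log r$ minus the expected entropy of the posterior. So (b) with $\ell=1$, together with (5), gives (c).

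(d) Let $W'$ be the conditional mean of $W$ given $\mathcal G$ and the new labels. The simulation used in Lemma 1 gives

$$\mathbb E|W'-\hat W|^2=\mathbb E|W'|^2-\mathbb E|\hat W|^2\le nd\,[q_k(h+\delta)-q_k(h)]=o(n).$$

The vector in (d) equals $\mathbb E[(W'-\hat W)\sigma_{t_j}|\mathcal G]$, so Jensen's inequality finishes the proof. ∎

## V. The free energy

Condition (11) can fail at a phase transition. It holds automatically, however, where the convex function $F_k$ is touched from above by a function whose slope varies slowly. We therefore choose the side information by maximization.

**Proposition 3.** *For every $h\ge0$,*

$$\frac1nF_m(h)\to f(h):=\max_{0\le q<1}\Big[\phi(q)+\frac d2hq\Big]. \tag{12}$$

*Proof.* For $\beta\in\mathbb R$ let

$$\Lambda(\beta)=\max_{0\le q\le1}\Big[\frac d2\beta q-\psi(\rho q)\Big].$$

Since $\psi$ is strictly convex, the maximizer $Q(\beta)$ is unique, continuous and nondecreasing, and $\Lambda'=\frac d2Q$. We have $Q=0$ for $\beta\le0$ and $Q=1$ for $\beta\ge\rho$. Define

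$$\Phi_k(\beta)=F_k\Big(h+\frac{m-k}n\beta\Big)-(m-k)\Lambda(\beta),\qquad \Phi_k^*=\max_{\beta\in\mathbb R}\Phi_k(\beta).$$

By (8), $\Phi_k$ is nondecreasing for $\beta\le0$ and nonincreasing for $\beta\ge\rho$. So the maximum is attained in $[0,\rho]$.

*The endpoints.* Clearly $\Phi_m^*=F_m(h)$. At the other end, $F_0(g)=\frac{nd}2[g-\log(1+g)]$ for $g\ge0$. Hence $F_0(g)=\frac{nd}2\max_{0\le q<1}[(1+g)q+\log(1-q)]$ for all real $g$. Convexity of $\psi$ gives $\max_\beta[\frac d2\beta q-\Lambda(\beta)]=\psi(\rho q)$. Exchanging the maxima over $\beta$ and $q$ shows that $\Phi_0^*/n\to f(h)$. It remains to prove that $\Phi_m^*-\Phi_0^*=o(n)$.

*The increments.* Put $\tau=(m-k)/n$, $g=h+\tau\beta$ and $g'=g-\beta/n$. Then

$$\Phi_{k+1}(\beta)-\Phi_k(\beta)=\big[F_{k+1}(g')-F_k(g')\big]-\frac{nd}2\int_{g'}^{g}q_k+\Lambda(\beta). \tag{13}$$

By (9), this is bounded in absolute value by a constant $C$ for $\beta\in[0,\rho]$. The difference $\Phi_{k+1}^*-\Phi_k^*$ lies between the values of (13) at a maximizer of $\Phi_k$ and at a maximizer of $\Phi_{k+1}$, both taken in $[0,\rho]$. Both points satisfy

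$$\Phi_k(\beta)\ge\Phi_k^*-2C. \tag{14}$$

The indices $k$ with $\tau<\varepsilon$ contribute $O(\varepsilon n)$ in total. So it suffices to show that (13) tends to $0$ along every sequence $(k,\beta)$ with $\tau\ge\varepsilon$ and $\beta\in[0,\rho]$ that satisfies (14). Passing to a subsequence, assume that $\beta\to\beta_0$, and put $q=Q(\beta_0)$.

Fix $\eta>0$. By (14), $\Phi_k(\beta\pm\eta)\le\Phi_k(\beta)+2C$. By (8) and $\Lambda'=\frac d2Q$, this gives

$$\frac1{\tau\eta}\int_g^{g+\tau\eta}q_k\le Q(\beta+\eta)+O(1/n),\qquad \frac1{\tau\eta}\int_{g-\tau\eta}^gq_k\ge Q(\beta-\eta)-O(1/n).$$

The function $q_k$ is nondecreasing with values in $[0,1]$, and $\eta$ is arbitrary. Hence $q_k(g+o(1))\to q$. In particular (11) holds at $g'$. By Lemma 2(c), the increment (13) tends to $\psi(\rho q)-\frac d2\beta_0q+\Lambda(\beta_0)$, which is $0$ by the definition of $Q$. ∎

**Proof of part 1.** Let $X^\circ$ be the matrix of centered points, and let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathbf 1^\perp$. The matrix $X$ is a function of $X^\circ$ and the independent vector $\bar V$, and $X\Pi=X^\circ\Pi$.

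The rest of $X^\circ$ is the vector $X^\circ\mathbf 1/\sqrt m$. It consists of a signal with second moment at most $\rho$, plus independent standard Gaussian noise. Writing $\mathbf t$ for the vector of labels, we get from (4)

$$0\le F_m(0)-D(P_{X\Pi}\|\gamma)\le\frac\rho2,\qquad 0\le I(\mathbf t;X^\circ)-I(\mathbf t;X)\le I(\mathbf t;X^\circ|X\Pi)\le\frac\rho2. \tag{15}$$

Next, $I(\mathbf t;X^\circ)=\mathbb ED(P_{X^\circ|\mathbf t}\|\gamma)-F_m(0)$. Given $\mathbf t$, the rows of $X^\circ$ are independent centered Gaussian vectors, so

$$D(P_{X^\circ|\mathbf t}\|\gamma)=\frac n2\big[\operatorname{tr}\Gamma-\log\det(I+\Gamma)\big],\qquad\Gamma=\frac\rho n\sum_j\sigma_{t_j}\sigma_{t_j}^\top .$$

The matrix $\Gamma$ is bounded and converges to $(\alpha\rho/r)I_d$. Proposition 3 completes the proof. ∎

## VI. Bayes-optimal accuracy

We prove part 2. As a function of $\rho$, $\max\phi$ is convex. Each maximizer $q$ supplies the subgradient $\alpha q\psi'(\rho q)$, which is strictly increasing in $q$. So the maximizer is unique for all but countably many $\rho$.

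Fix any $\rho$ with a unique maximizer $q^*$. By the envelope theorem, $\max\phi$ is differentiable at this $\rho$, and $f'(0+)=\frac d2q^*$. Fix $\ell$ and put $k=m-\ell$. For $h>0$,

$$\frac{F_k(h)-F_k(0)}{nh}\le\frac d2q_k(h)\le\frac d2q_k(2h)\le\frac{F_k(3h)-F_k(2h)}{nh}.$$

By (9) and (12), both outer terms tend to $\frac d2q^*$ as $n\to\infty$ and then $h\to0$. So (11) holds with $q=q^*$ along some sequence $h_n\to0$ with $h_n\ge n^{-1/4}$.

Let $\mathcal G$ be generated by $\mathcal F_{m,h_n}$ and $\bar V$. Including $\bar V$ makes $X$ measurable and does not affect the posterior of $(W,\mathbf t)$. Let $p_j$ be the posterior law of $t_j$ given $\mathcal G$. By exchangeability, any $\ell$ points can serve as the new points of Lemma 2.

### A. No estimator does better

Take $\ell=2$, an estimator $\hat t$ and a fixed permutation $\pi$. Put $\chi_j=\mathbf 1\{t_j=\pi(\hat t_j)\}-p_j(\pi(\hat t_j))$. For $i\ne j$, Lemma 2(b) gives

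$$|\mathbb E\chi_i\chi_j|\le\mathbb E\,d_{\rm TV}(P_{t_i,t_j|\mathcal G},\,p_i\otimes p_j)\to0,$$

and the bound does not depend on $i,j$. So $\frac1m\sum_j\chi_j\to0$ in $L^2$. Since there are only $r!$ permutations,

$$\mathrm{Acc}_n\le\mathbb E\max_ap_1(a)+o(1)\to A(\rho q^*).$$

For the centers, we may assume that $\mathbb E|\tilde V|^2=O(n)$, since otherwise $\tilde V=0$ is better. The best permutation maximizes $\sum_a\tilde V_a\cdot W\sigma_{\pi(a)}$. Replacing $W$ by $Y_{h_n}/\sqrt{h_n}$ changes each such sum by $O(\sqrt{n/h_n})=o(n)$ in $L^2$. So a $\mathcal G$-measurable permutation is optimal up to $o(n)$. Since $\sum_a\sigma_a\sigma_a^\top=I_d$, it follows that $\mathrm{MSE}_n\ge1-q_m(h_n)-o(1)$. Finally, $q_m(h_n)\to q^*$ by the bound on $W'$ in the proof of Lemma 2(d).

### B. An optimal estimator

If $q^*=0$, trivial estimators attain these bounds. So assume that $q^*>0$. Let $\Theta$ be the matrix with columns $W\sigma_{t_j}$. We first show that the side information is not needed to estimate $\Theta$. We have

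$$\mathbb E\big|\mathbb E[\Theta\Pi|X\Pi]\big|^2\le\mathbb E\big|\mathbb E[\Theta|X]\big|^2\le\mathbb E\big|\mathbb E[\Theta|\mathcal G]\big|^2 .$$

By (4), the outer terms are $2n^2$ times the $\rho$-derivatives of $D(P_{X\Pi}\|\gamma)/n$ and $F_m(h_n)/n$, with the sequence $h_n$ held fixed. These two functions are convex in $\rho$. By (8), (12) and (15), both converge pointwise to $\max\phi$. This limit is differentiable at our $\rho$, so the two derivatives have the same limit. By Pythagoras, $\mathbb E|\mathbb E[\Theta|X]-\mathbb E[\Theta|\mathcal G]|^2=o(n^2)$.

Let $w_j=\mathbb E[W\sigma_{t_j}|X]$. For each new point $j$, exchangeability and Lemma 2(d) give

$$\mathbb E\Big|w_j-\hat W\sum_ap_j(a)\sigma_a\Big|^2=o(n). \tag{16}$$

With Lemma 2(a), it follows that for new points $i,j$,

$$\frac{|w_i-w_j|}{\sqrt{nq^*}}-|p_i-p_j|\to0\quad\text{in probability.} \tag{17}$$

The estimator is as follows. Among the first $N$ points, choose $j_1,\dots,j_r$ to maximize $\min_{a\ne b}|w_{j_a}-w_{j_b}|$. Then set

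$$\tilde V_a=w_{j_a},\qquad \hat t_j=\arg\min_a|w_j-w_{j_a}| .$$

To analyze it, take the first $\ell=N+1$ points as new. Let $\pi$ minimize $\max_a|p_{j_a}-e_{\pi(a)}|$, and call the minimum $\varepsilon$. The law of $p(\rho q^*)$ charges every neighborhood of every vertex of the simplex. The diameter of the simplex is attained only by pairs of distinct vertices. So Lemma 2(b) and (17) show that $\varepsilon\to0$ in probability, as $n\to\infty$ and then $N\to\infty$.

For $j=N+1$, (17) gives

$$|p_j-e_{\pi(\hat t_j)}|\le\min_a|p_j-e_a|+2\varepsilon+o_{\mathbb P}(1).$$

Now $|p_j-e_a|^2=|p_j|^2+1-2p_j(a)$, and $\pi$ is $\mathcal G$-measurable. Therefore, in the same double limit,

$$\mathbb P\big(t_j=\pi(\hat t_j)\big)=\mathbb E\,p_j(\pi(\hat t_j))\to A(\rho q^*).$$

This probability is the same for all $j>N$, so $\liminf\mathrm{Acc}_n\ge A(\rho q^*)$.

Finally, (16) and Lemma 2(a) give $\mathbb E|\tilde V_a-\hat W\sigma_{\pi(a)}|^2/n\to0$ in the double limit. Since $\mathbb E|W-\hat W|^2/(nd)\to1-q^*$, we get $\limsup\mathrm{MSE}_n\le1-q^*$. ∎

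## VII. Analysis of the phase diagram

### A. The phase transitions

**Proof of part 3.** For each $q>0$, the value $\phi(q)$ is strictly increasing in $\rho$, while $\phi(0)=0$. So for $\rho<\rho_{\rm IT}$ the unique maximizer is $0$, and part 2 applies.

For $\rho>\rho_{\rm IT}$, choose $\rho'\in(\rho_{\rm IT},\rho)$ with a unique maximizer, which must be positive. Data at level $\rho'$ can be produced from $X$ by rescaling and adding noise. Part 2 at $\rho'$ gives the claim. ∎

Parts 4 and 5 rest on two facts about the function $M$, proved in the appendix. The second is needed only for $r\le r_c$.

**Lemma 4.** *(a) As $s\to0$, $\ rM(s)=s+\frac{r-4}{2r}s^2+O(s^3)$.*

*(b) If $\kappa>0$ and $\kappa\ge\frac{r-4}{2r}$, then $rM(s)<s/(1-\kappa s)$ for $0<s<1/\kappa$.*

**Proof of part 5.** By (6) and Lemma 4(a),

$$\frac2d\phi'(q)=\Big(\frac{\rho^2}{\rho_c^2}-1\Big)q+\Big(\frac{\rho^3}{\rho_c^3}\cdot\frac{r-4}{2\sqrt\alpha}-1\Big)q^2+O(q^3). \tag{18}$$

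For $\rho>\rho_c$ this is positive at small $q>0$. Hence $\rho_{\rm IT}\le\rho_c$ in all cases.

Suppose that $r>r_c$. At $\rho=\rho_c$ the linear term vanishes and the quadratic term is positive, so $\phi(q)>0$ for some $q$. By continuity, this persists for slightly smaller $\rho$. Thus $\rho_{\rm IT}<\rho_c$. For $\rho$ near $\rho_{\rm IT}$, (18) makes $\phi$ negative on a fixed interval $(0,q_0)$, so $q^*$ jumps.

Suppose that $r\le r_c$. Then $\kappa=1/\rho_c$ is admissible in Lemma 4(b). At $\rho=\rho_c$ we obtain

$$\frac{\alpha\rho}rM(\rho q)=\frac{rM(\rho q)}{\rho}<\frac q{1-q}\qquad(0<q<1).$$

So $0$ is the only maximizer at $\rho_c$. Hence $\rho_{\rm IT}=\rho_c$, and by compactness the maximizers tend to $0$ as $\rho\downarrow\rho_c$. ∎

### B. Many clusters

**Proof of part 6.** Put $L=\log r$ and $\alpha\rho^2=4\lambda rL$, with $\lambda$ fixed.

Let $\lambda>1$. By (5), $\psi(s)\ge\frac d{2r}s-L$. At $q=4L/\rho$, which tends to $0$, this gives $\phi(q)\ge\alpha L\,(1-1/\lambda-o(1))>0$. So $\rho_{\rm IT}\le\rho$ for large $r$.

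Let $\lambda<1$, and write $s=\rho q$. Since $q+\log(1-q)\le-q^2/2$,

$$\phi(q)\le\alpha\Big[\psi(s)-\frac d{r\lambda}\cdot\frac{s^2}{16L}\Big].$$

To conclude that $\rho_{\rm IT}\ge\rho$ for large $r$, it suffices to show that $\psi(s)\le(1+o(1))s^2/(16L)$, uniformly in $s$.

For $s\le L/2$, apply $D\le\log(1+\chi^2)$ to (5). With $t'$ an independent copy of $t$,

$$\psi(s)\le\log\mathbb Ee^{s\,\sigma_t\cdot\sigma_{t'}}=\log\Big(1+\frac{e^s-1}r\Big)-\frac sr\le\frac{s^2e^s}{2r}\le\frac{s^2}{2\sqrt r}.$$

For $s\ge L/2$, bound $\psi(s)$ by $D(P_{\sqrt se_t+Z}\|\gamma)$ and apply Jensen's inequality to $Z_2,\dots,Z_r$:

$$\psi(s)\le\mathbb E\log\frac{e^{s/2+\sqrt sZ_1}+r-1}r\le\Big(\frac s2-L\Big)_++\sqrt s+\log2 .$$

The first term is at most $s^2/(16L)$. The other two are $o(s^2/L)$, uniformly in this range. ∎

### C. Comparison with algorithms

**Proof of part 4.** The map $T$ is increasing, and $T(q)-q$ has the sign of $\phi'(q)$. By (18), the iterates from a small $q>0$ decrease to $0$ if $\rho<\rho_c$. If $\rho>\rho_c$, they increase to the smallest positive zero of $\phi'$. ∎

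The interpretation of $\rho_c$ as the algorithmic threshold rests on known results, as it does in [1]. State evolution describes any fixed number of AMP iterations [17]. For PCA, the signal part of $X/\sqrt m$ has squared singular values tending to $\rho/r$. The spectral transition [18], [19] occurs when these equal $1/\sqrt\alpha$, which again gives $\rho=\rho_c$.

## VIII. Conclusion

Where $q_k$ does not jump, a new point behaves like a sample from a mixture with known centers. Maximizing over the strength of the side information keeps the system at such places while the points are added. These two observations give the free energy and the optimal accuracy, and the phase boundaries follow from the single function $M$. We leave open whether $\phi$ has only one positive critical point for every $\rho>\rho_c$. If it does, state evolution reaches $q^*$ throughout the easy phase.

## Appendix: Proof of Lemma 4

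Observe the process $s\,e_t+B_s$, where $B$ is a Brownian motion in $\mathbb R^r$. The posterior at time $s$ has the law of $p(s)$. It satisfies the filtering equation [20]

$$\mathrm dp_a=p_a(e_a-p)\cdot\mathrm d\tilde B,$$

where $\tilde B$ is again a Brownian motion. Let $\mathcal L$ be its generator, so that $\frac{\mathrm d}{\mathrm ds}\mathbb EP(p)=\mathbb E\,\mathcal LP(p)$ for every polynomial $P$. Put

$$z=|p|^2,\qquad\zeta_a=p_a-z,\qquad v=\sum_ap_a\zeta_a^2,\qquad\mu=\sum_ap_a\zeta_a^3 .$$

Then $\sum p_a\zeta_a=0$, $\sum p_a^3=z^2+v$ and $\sum p_a^4=z^3+3zv+\mu$. By Itô's formula, $\mathcal Lp_a^k=\binom k2p_a^k(1+z-2p_a)$, and the quadratic variation of $z$ grows at rate $4(zv+\mu)$. Therefore

$$\mathcal Lz=z(1-z)-2v,\qquad\mathcal L(z^2)=2z^2(1-z)+4\mu,\qquad\mathcal Lv=z^2(1-z)+(3-15z)v-10\mu .$$

For a parameter $\epsilon$, let $y=z-\epsilon$ and $G=y(z-3\epsilon)+2v$. The last display gives

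$$\mathcal Lz=\epsilon(1-\epsilon)+(1-4\epsilon)y-G, \tag{19}$$

$$H:=\mathcal LG+2(1-\epsilon)G=(6-6\epsilon-4z)y^2+(10+4\epsilon-30z)v-16\mu. \tag{20}$$

**(a)** Take $\epsilon=1/r$. Then $M=\frac rd\mathbb Ey$, and (19) becomes

$$M'=\frac1r+\Big(1-\frac4r\Big)M-\frac rd\,\mathbb EG. \tag{21}$$

At $s=0$ we have $y=v=\mu=0$, so $G=\mathcal LG=0$. Thus $\mathbb EG=O(s^2)$, and integrating (21) proves (a).

**(b)** Take $\epsilon=1/\max(r,4)$, so that $z\ge\epsilon$. We claim that $H\ge0$ on the whole simplex. Summing over all pairs and subtracting the diagonal gives

$$0\le\sum_{a\ne b}p_ap_b(\zeta_a+\zeta_b+y)^2=(1-z)y^2+(2-4z-4y)v-4\mu .$$

Subtracting four times this expression from (20) leaves

$$H\ge(2-6\epsilon)y^2+2(1+z-6\epsilon)v .$$

This proves the claim unless $\epsilon=1/4$ and $z<1/2$.

In that case, pad $p$ with zeros to four coordinates, so that $y=|p-\mathbf 1/4|^2<1/4$. By Cauchy–Schwarz, $p_a-\frac14\le\sqrt{3y/4}\le y+\frac3{16}$, that is, $\zeta_a\le\frac3{16}$. Hence

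$$0\le\sum_ap_a\Big(\frac3{16}-\zeta_a\Big)\Big(\zeta_a+\frac{16}3v\Big)^2=\frac3{16}v-\frac{16}3v^2-\mu .$$

Inserting this bound on $\mu$ in (20), we get

$$H\ge\frac52y^2+\Big(\frac12-30y\Big)v+\frac{256}3v^2\ge\frac52y^2-28yv+\frac{256}3v^2\ge0,$$

where the last step uses $14^2<\frac52\cdot\frac{256}3$. This proves the claim, so $e^{2(1-\epsilon)s}\,\mathbb EG$ is nondecreasing in $s$.

If $r\ge4$, then $G$ starts at $0$. So $\mathbb EG\ge0$, and (21) gives $M'\le1/r+(1-4/r)M$.

If $r\le3$, then $G=\frac3{16}-\mathcal Lz$ starts at the negative value $\frac3{16}-d/r^2$. So $\mathbb EG$ never falls below this value, and $M'=\frac rd\mathbb E\mathcal Lz\le1/r$.

For $r\le4$ we conclude that $rM(s)\le s<s/(1-\kappa s)$. For $r\ge5$, put $c=1-4/r\le2\kappa$. Grönwall's inequality gives

$$rM(s)\le\frac{e^{cs}-1}c=s\sum_{i\ge0}\frac{(cs)^i}{(i+1)!}<s\sum_{i\ge0}(\kappa s)^i=\frac s{1-\kappa s}.\qquad∎$$
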